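# How far does twist on z-trivial splitting sets reach?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hybrid matching-hedonic model, in which a buyer $x\in\mathbb R^{n_x}$ and a seller $y\in\mathbb R^{n_y}$ generate a surplus $s(x,y,z)$ by trading a good $z\in\mathbb R^{n_z}$. Pass showed that twist on $z$-trivial splitting sets makes the stable matching unique and pure when the distribution of buyers is absolutely continuous. We study the case $n_y>n_x$, where no smooth surplus satisfies the classical twist condition. First, we show that Pass's condition holds, in all dimensions, for a $C^\infty$ strictly hedonic surplus. Among surpluses whose optimal goods are interior, a Denjoy–Carleman class contains such an example exactly when it is not quasianalytic; in the quasianalytic case, purity itself fails for some absolutely continuous marginals. Next, for $C^r$ surpluses with $r\ge2$, we prove that the supremum of the Hölder exponents with which the condition can hold is $\min\{n_x/n_y,\,1/(r-1)\}$. We also find the best exponent for recovering the seller alone, provided $r>n_z$ or $n_x=1$. Finally, for $C^2$ surpluses and bounded buyer densities, we find the best exponent in the rate at which nearly stable matchings become pure.

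## 1 Introduction

This paper concerns the scope of a purity theorem for markets in which agents care about both their partner and the good they trade. The model was formulated by Dupuy, Galichon and Zhao [5], and its continuous version was studied by Pass [13]. It contains transferable utility matching and hedonic pricing as special cases.

Pass introduced the condition of *twist on $z$-trivial splitting sets*, or (TzSS). It requires that a buyer's marginal surplus $D_xs$ identify both the seller and the good, whenever the good is optimal for the pair. If (TzSS) holds and the distribution of buyers is absolutely continuous, then the stable matching is unique and assigns one seller and one good to almost every buyer type.

In the strict matching model, the corresponding condition is the twist, that is, injectivity of $y\mapsto D_xs(x,y)$. As Chiappori, McCann and Pass [4] point out, for a smooth surplus this forces $n_y\le n_x$, and agents on the lower dimensional side are typically matched with a continuum of partners. The theory of transport between unequal dimensions [10, 14] accordingly seeks maps from the higher dimensional side to the lower one. Every continuously differentiable example of (TzSS) in [13] also has $n_y\le n_x$. A natural question is whether the choice of a good can remove this restriction, and at what cost.

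We show that it can. There is a single $C^\infty$ hedonic surplus, with a one dimensional good, for which buyers described by one number are matched purely with sellers described by a hundred, for every absolutely continuous distribution of buyers and every distribution of sellers. The example can be taken in any non-quasianalytic Denjoy–Carleman class. When optimal goods are interior this is the limit, since for a quasianalytic surplus with $n_y>n_x$, purity fails for some absolutely continuous marginals.

Our main result measures the cost of smoothness. If $n_y>n_x$ and $s\in C^r$ with $r\ge2$, the best Hölder exponent with which $D_xs$ can identify the seller and the good is
$$\min\Big\{\frac{n_x}{n_y},\ \frac1{r-1}\Big\}.$$
Here "best" means the supremum over all such surpluses. The first term is a volume constraint, while the second is an obstruction of Morse–Sard type. If only the seller is to be identified, and $r>n_z$ or $n_x=1$, the second term is multiplied by $\max\{1,\,n_z/(n_y-n_x+1)\}$. In that range, extra characteristics of the good help only once there are more than $n_y-n_x+1$ of them.

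We are not aware of earlier examples of (TzSS) with $n_y>n_x$, or of earlier bounds on its modulus. Several of our tools are classical. Smooth functions which are flat on a Cantor set but take many values there go back to Whitney [19]; see also Kaufman [8]. Our upper bounds use Morse's decomposition of critical sets [12], in a form with parameters like that of Moreira [11]. Passing to the reduced surplus, and allowing it to be non-differentiable, follows Chiappori, McCann and Nesheim [3].

The next section recalls the model. Section three gives the smooth example and the quasianalytic obstruction, and section four states the sharp exponents. Section five applies them to nearly stable matchings. Two examples and a conclusion follow. The longer proofs are collected in an appendix.

## 2 The model and basic properties

As in [13], the sets $X\subset\mathbb R^{n_x}$, $Y\subset\mathbb R^{n_y}$ and $Z\subset\mathbb R^{n_z}$ are the closures of non-empty bounded open sets $X^0,Y^0,Z^0$ with smooth boundaries. All three dimensions are at least one. A $C^r$ surplus is the restriction of a $C^r$ function on the whole space, and $r$ is always an integer. We often write $w=(x,y)$.

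A *matching* of probability measures $\mu$ on $X$ and $\nu$ on $Y$ is a probability measure $\gamma$ on $X\times Y\times Z$ with these first two marginals. It is *stable* if there are payoffs satisfying $U(x)+V(y)\ge s(x,y,z)$ everywhere, with equality $\gamma$ almost everywhere. The stable matchings are exactly the maximizers of $\int s\,d\gamma$, and the payoffs can be taken continuous [13, Theorem 2.2 and its proof].

A matching is *pure* if $\gamma=(Id,F_Y,F_Z)_\#\mu$ for some maps $F_Y,F_Z$. It is *buyer-seller pure* if $y$ is $\gamma$ almost surely a function of $x$.

The *reduced surplus* is $\bar s(x,y)=\max_{z\in Z}s(x,y,z)$. We call a good *efficient* for $(x,y)$ if it attains this maximum, and we set
$$K_x=\{(y,z): z\text{ is efficient for }(x,y)\}.$$
The $z$-trivial splitting sets at $x$ are the subsets of $K_x$ [13, Remark 4.6]. We may therefore state Pass's condition as follows.

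**Definition 2.1.** A $C^1$ surplus satisfies (TzSS) if, for every $x\in X$, the map $(y,z)\mapsto D_xs(x,y,z)$ is injective on $K_x$.

**Theorem 2.2** ([13, Theorem 4.9 and Corollary 4.10]). *If $s$ satisfies (TzSS) and $\mu$ is absolutely continuous, then the stable matching is unique and pure.*

The classical restriction on dimensions survives whenever efficient goods can be chosen continuously.

**Lemma 2.3.** *Suppose that $s\in C^1$ satisfies (TzSS), and that there is a continuous choice $z(x,y)$ of efficient good on a non-empty open subset of $X^0\times Y^0$. Then $n_y\le n_x$.*

*Proof.* For a suitable fixed $x$, the map $y\mapsto D_xs(x,y,z(x,y))$ is a continuous injection from an open subset of $\mathbb R^{n_y}$ into $\mathbb R^{n_x}$. Invariance of domain gives the result. ∎

Under (TzSS), if $\bar s$ is differentiable in $x$ at an interior point, then the efficient good there is unique. An efficient good which is unique throughout an open set is continuous on it. Examples with $n_y>n_x$ must therefore fall outside [13, Theorem 5.2], which relates (TzSS) to the twist of an everywhere differentiable $\bar s$.

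## 3 Purity when sellers have more characteristics than buyers

Let $1=M_0\le M_1\le\cdots$ be a sequence with $M_i/i!$ log-convex. The Denjoy–Carleman class $C\{M\}$ consists of the smooth surpluses satisfying $|\partial^\beta s|\le C^{|\beta|+1}M_{|\beta|}$ near $X\times Y\times Z$, for some $C$. It is *quasianalytic* if $\sum_iM_{i-1}/M_i=\infty$. The choice $M_i=i!$ gives the real analytic functions. The choices $M_i=(i!)^q$ with $q>1$ give the Gevrey classes, which are not quasianalytic.

### 3.1 A smooth hedonic surplus

**Theorem 3.1. (Smooth examples)** *Let $n_x,n_y,n_z$ be arbitrary. Every non-quasianalytic class $C\{M\}$ contains a strictly hedonic surplus*
$$s(x,y,z)=x\cdot a(z)+y\cdot b(z)+c(z)$$
*which satisfies (TzSS), both as stated and with the roles of $x$ and $y$ exchanged. All its efficient goods lie in $Z^0$, and each good is efficient for at most one pair.*

*Proof.* Let $\mathcal B$ be the Banach space of smooth functions on $\mathbb R^{n_z}$ with finite norm $\|g\|=\sup_\beta\|\partial^\beta g\|_\infty/M_{|\beta|}$. Given a compact subset of an open set, $\mathcal B$ contains a $[0,1]$-valued function equal to $1$ on the former and supported in the latter. This follows from [7, Theorem 1.4.2], applied with $d_i=\min\{\tau,\,CM_{i-1}/M_i\}$ for a dimensional constant $C$ and small $\tau$.

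Fix a Cantor set $\mathcal C\subset Z^0$ and a homeomorphism $z\mapsto(\omega_k(z))_{k\ge1}$ from $\mathcal C$ onto $\{0,1\}^{\mathbb N}$. Choose $[0,1]$-valued functions $\chi_k\in\mathcal B$ with $\chi_k=\omega_k$ on $\mathcal C$. By summing small multiples of cutoff functions, choose also $P\in\mathcal B$ with $P\ge0$ which vanishes exactly on $\mathcal C$.

Enumerate the affine functions $\ell_k(x,y)=\alpha_k\cdot x+\beta_k\cdot y+c_k$ with rational coefficients and $\alpha_k\ne0$, $\beta_k\ne0$. Take $\epsilon_k>0$ decreasing so quickly that $\sum_k\epsilon_k(|\alpha_k|+|\beta_k|+|c_k|)\|\chi_k\|<\infty$ and
$$\sum_{i>k}\epsilon_i|\alpha_i|<\epsilon_k|\alpha_k|,\qquad\sum_{i>k}\epsilon_i|\beta_i|<\epsilon_k|\beta_k|\qquad\text{for all }k.\tag{1}$$
The surplus
$$s(x,y,z)=\sum_k\epsilon_k\chi_k(z)\ell_k(x,y)-P(z)$$
has the required form and belongs to $C\{M\}$.

We have $\bar s=\sum_k\epsilon_k\max\{\ell_k,0\}$. A good $z$ is efficient for $w$ exactly when $z\in\mathcal C$, $\omega_k(z)=1$ whenever $\ell_k(w)>0$, and $\omega_k(z)=0$ whenever $\ell_k(w)<0$. Some $\ell_k$ takes opposite signs at any two distinct pairs, so no good is efficient for both.

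On $\mathcal C$ we have $D_xs=\sum_k\epsilon_k\omega_k(z)\alpha_k$, which determines $z$ by (1). It therefore determines $y$ as well. The same argument applies to $D_ys$. ∎

Applying Theorem 2.2 on each side of the market gives the following.

**Corollary 3.2.** *For this surplus, the stable matching is unique and pure for every absolutely continuous $\mu$ and every $\nu$. If $\nu$ is also absolutely continuous, then $F_Y$ is a bijection between sets of full measure in $X$ and $Y$.*

### 3.2 Quasianalytic surpluses

In the other direction, we show that purity fails, so that no substitute for (TzSS) can help. The following is familiar when $D^2_{xy}\bar s$ has full rank [4, 14]. We need it without that assumption, and give the proof in the appendix.

**Proposition 3.3.** *Suppose that $s$ is Lipschitz, that $n_y>n_x$, and that $\bar s$ is $C^2$ on a non-empty open subset of $X^0\times Y^0$. Then some absolutely continuous $\mu$ and $\nu$ have a stable matching which is not buyer-seller pure.*

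**Theorem 3.4. (Quasianalytic obstruction)** *Let $n_y>n_x$, and let $s$ belong to a quasianalytic class $C\{M\}$. Assume that some pair in $X^0\times Y^0$ has all its efficient goods in $Z^0$. Then some absolutely continuous $\mu$ and $\nu$ have a stable matching which is not buyer-seller pure. In particular, (TzSS) fails.*

*Proof.* By compactness, there are a closed box $O$ around the pair and a finite union $Z'\subset Z^0$ of closed boxes which contains all the efficient goods for every $w\in O$.

Rolin, Speissegger and Wilkie [15] proved that the real field, expanded by the restrictions to compact boxes of the functions in a quasianalytic class $C\{M\}$, is o-minimal. The function $\bar s|_O=\max_{z\in Z'}s(\cdot,z)$ is definable in this structure. A definable function is $C^2$ on a dense open subset of the interior of its domain [17, Chapter 7]. Proposition 3.3 now applies. ∎

## 4 The best modulus of twist

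We now ask how well marginal surplus can identify partners and goods.

**Definition 4.1. (Hölder twist)** Let $\theta>0$. A $C^1$ surplus is *$\theta$-twisted* if there is a constant $C$ such that
$$|y-\tilde y|+|z-\tilde z|\le C\,|D_xs(x,y,z)-D_xs(x,\tilde y,\tilde z)|^\theta\tag{2}$$
for all $x\in X$ and all $(y,z),(\tilde y,\tilde z)\in K_x$. It is *$\theta$-twisted in sellers* if it satisfies (TzSS), and (2) holds with the term $|z-\tilde z|$ omitted.

When $n_y\le n_x$, smoothness costs nothing: the polynomial $\sum_{i\le n_y}x_iy_i-|z-z_0|^2$, with $z_0\in Z^0$, is $1$-twisted. The situation changes as soon as sellers have one more characteristic than buyers.

**Theorem 4.2. (Sellers and goods)** *Let $n_y>n_x$ and $r\ge2$, and set*
$$\theta^*=\min\Big\{\frac{n_x}{n_y},\ \frac1{r-1}\Big\}.$$

1. *For every $0<\theta<\theta^*$ there is a $\theta$-twisted $C^r$ surplus whose efficient goods all lie in $Z^0$.*
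2. *If a $C^r$ surplus is $\theta$-twisted, then $\theta\le n_x/n_y$ and $\theta<1/(r-1)$.*

The second assertion makes no assumption on the location of the efficient goods.

The examples work with the digits of a linear combination of $x$ and $y$. The good records the parity of these digits, and the marginal surplus reads the same digits in a much larger base. For the upper bound, we show that $D_xs$ is flat to order $r-1$ along a suitable set of efficient goods. Too strong a modulus then rules out ties between nearby goods, and Lemma 2.3 applies.

The dimension of the good does not enter $\theta^*$. It does enter when we ask only about the seller.

**Theorem 4.3. (Sellers only)** *Let $n_y>n_x$ and $r\ge2$. Assume that $r>n_z$ or $n_x=1$, and set*
$$\theta^*_Y=\min\Big\{\frac{n_x}{n_y},\ \frac1{r-1}\max\Big(1,\frac{n_z}{n_y-n_x+1}\Big)\Big\}.$$

1. *For every $0<\theta<\theta^*_Y$ there is a $C^r$ surplus which is $\theta$-twisted in sellers and whose efficient goods all lie in $Z^0$.*
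2. *No $C^r$ surplus is $\theta$-twisted in sellers with $\theta>\theta^*_Y$.*

Both proofs can be found in the appendix. Letting $r\to\infty$ shows that the qualitative nature of Theorem 3.1 is unavoidable.

**Corollary 4.4.** *If $n_y>n_x$, then no $C^\infty$ surplus is $\theta$-twisted in sellers for any $\theta>0$.*

## 5 Nearly stable matchings

The exponent $\theta$ controls how much randomness an almost optimal matching can contain. Define the *deficit* $\epsilon(\gamma)$ of a matching as the maximal total surplus minus $\int s\,d\gamma$.

**Proposition 5.1.** *Let $s\in C^2$.*

1. *Suppose that $s$ is $\theta$-twisted in sellers, with $\theta\le1$, and that $\mu$ has a bounded density. Let $F_Y$ be the stable assignment of sellers. Then there is a constant $C$ such that every matching $\gamma$ of $\mu$ and $\nu$ satisfies*
$$\int|y-F_Y(x)|\,d\gamma\le C\,\epsilon(\gamma)^{\theta/2}.$$
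2. *Suppose instead that $\mu$ is uniform on a cube in $X$ and that $\nu$ has a bounded density. Then there are constants $c,C>0$ and, for arbitrarily small $h>0$, matchings $\gamma_h$ with $\epsilon(\gamma_h)\le Ch^2$ and*
$$\int|y-F(x)|\,d\gamma_h\ge c\,h^{n_x/n_y}\quad\text{for every Borel map }F.$$

The proof, in the appendix, adapts standard devices from the equal dimensional theory: integrated second order bounds on payoffs [2, 9] and block approximations [1]. Together with Theorem 4.2, the proposition identifies the best rate.

**Corollary 5.2.** *Let $n_y>n_x$ and $2\le r\le1+n_y/n_x$. For every $0<\kappa<n_x/(2n_y)$, there is a $C^r$ surplus for which*
$$\int|y-F_Y(x)|\,d\gamma\le C(\mu,\nu)\,\epsilon(\gamma)^\kappa$$
*holds for all $\mu$ with bounded density, all $\nu$ and all their matchings $\gamma$. No $C^2$ surplus has this property with $\kappa>n_x/(2n_y)$, whether or not it satisfies (TzSS).*

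## 6 Examples

**Example 6.1. (One dimensional buyers)** Suppose that buyers differ only in income, so that $n_x=1$, and that $n_y\ge2$. Theorem 4.3 gives
$$\theta^*_Y=\frac1{n_y}\min\Big\{1,\frac{\max(n_y,n_z)}{r-1}\Big\}.$$
The exponent $1/n_y$ of a space-filling curve can thus be approached exactly when $r\le1+\max(n_y,n_z)$.

The assumption on efficient goods in Theorem 3.4 cannot be dropped, because the shape of $Z$ can supply the flatness which an analytic surplus lacks.

**Example 6.2. (Bilinear utilities)** Write the surplus of Theorem 3.1, with a one dimensional good $t$, as $s_0(w,t)=w\cdot e(t)+c(t)$, where $e=(a,b)$. Consider goods $z=(z_0,z',t)\in\mathbb R\times\mathbb R^{n_x+n_y}\times\mathbb R$. Let $Z$ be a smooth compact domain contained in
$$\{z_0\le c(t)-|z'-e(t)|^2/2\}$$
and containing the points $(c(t)-|w|^2/2,\ e(t)+w,\ t)$ for all $w\in X\times Y$ and $t\in\mathcal C$. Such a domain exists, because the displayed set becomes a half space after a smooth change of variables.

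The bilinear surplus $s=z_0+w\cdot z'$ satisfies $s\le s_0(w,t)+|w|^2/2$ on $Z$. Equality holds only if $z'=e(t)+w$ and $z_0=c(t)-|w|^2/2$. Efficient goods for $s$ therefore correspond to those for $s_0$, and on them $D_xs=a(t)+x$. Hence $s$ satisfies (TzSS), whatever $n_x$ and $n_y$ are.

**Remark 6.3.** Examples with $n_y>n_x$ are necessarily degenerate. Suppose that $s\in C^2$ and that some interior pair has a unique efficient good, lying in $Z^0$, with $D^2_{zz}s<0$. Then $\bar s$ is $C^2$ near that pair, and Proposition 3.3 applies.

## 7 Conclusion

Twist on $z$-trivial splitting sets is free of the dimensional restriction which binds the classical twist condition. When $n_y>n_x$ and efficient goods are interior, it is compatible with exactly the non-quasianalytic Denjoy–Carleman classes. For $C^r$ surpluses, its best Hölder exponent is $\min\{n_x/n_y,1/(r-1)\}$.

Two points remain open. We have not determined the best exponent for sellers alone when both $n_x\ge2$ and $r\le n_z$. We also do not know whether the suprema in Section 4 are attained, apart from the value $1/(r-1)$, which Theorem 4.2 excludes.

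## Appendix A: Proofs

### A.1 Proof that a smooth reduced surplus forces non-pure matchings: Proposition 3.3

Write $b=\bar s$. Within the given open set, choose a point at which the rank $m$ of $D^2_{xy}b$ is largest, and translate it to the origin. Split $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\mathbb R^m$ and $D^2_{x'y'}b$ invertible. Since $m\le n_x<n_y$, the variable $y''$ has at least one component.

Near the origin, $(D_{y'}b,x'',y)$ is a system of $C^1$ coordinates. Since the rank is constant, $D_{y''}b$ is independent of $x''$ in these coordinates. Thus, for some function $G$,
$$D_{y''}b(x,y)=G\big(y,D_{y'}b(x,y)\big).\tag{3}$$

For large $\Lambda$, and with $x'$ ranging over a small ball, define
$$V(y)=\max_{x'}\Big[b(x',0,y)-D_{x'}b(0)\cdot x'-\frac\Lambda2|x'|^2\Big].$$
The maximizer $T(y)$ is $C^1$ near $0$, with $T(0)=0$, and $DV(y)=D_yb(T(y),0,y)$. Hence $V$ is $C^2$, and (3) gives $D_{y''}V=G(y,D_{y'}V)$. At the origin,
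$$D^2_{y'y'}V-D^2_{y'y'}b=D^2_{y'x'}b\,(\Lambda I-D^2_{x'x'}b)^{-1}D^2_{x'y'}b>0.$$

For $(x,y'')$ near $0$, the function $y'\mapsto b(x,y)-V(y)$ therefore has a unique maximizer $\eta(x,y'')$ on a small ball. This maximizer is interior, $\eta$ is $C^1$, and $D_{x'}\eta$ is invertible. At the maximizer we have $D_{y'}b=D_{y'}V$, so $D_{y''}b=D_{y''}V$ by (3). The maximum value is consequently independent of $y''$; call it $U(x)$.

We now have $U(x)+V(y)\ge b(x,y)$ on a product neighbourhood of the origin, with equality when $y'=\eta(x,y'')$. Take $(x,y'')$ uniform on a small box, set $y'=\eta(x,y'')$, and let $z$ be a measurably chosen efficient good. The resulting measure maximizes total surplus for its marginals, so it is stable.

The law of $x$ is uniform. The law of $y$ is absolutely continuous, because $(x,y'')\mapsto y$ is a submersion. As $y''$ is independent of $x$, the matching is not buyer-seller pure. ∎

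### A.2 Construction of the examples: assertion 1 of Theorems 4.2 and 4.3

We first show how to realize a prescribed set of efficient goods.

**Lemma A.1.** *Let $H:\mathbb R^d\to\mathbb R$ be convex and $\Gamma\subset\mathbb R^d\times\mathbb R^{n_z}$ compact. Let $a:\Gamma\to\mathbb R^d$ satisfy $a(u,z)\in\partial H(u)$ and*
$$|a(q)-a(\tilde q)|\le C|q-\tilde q|^{r-1+\delta}\qquad(q,\tilde q\in\Gamma)$$
*for some $\delta\in(0,1)$. Then there is a $C^r$ function $S$ with $S(u,z)\le H(u)$, with equality exactly on $\Gamma$, and with $D_uS=a$ on $\Gamma$.*

*Proof.* To $q=(u_q,z_q)\in\Gamma$, attach the affine function $P_q(u,z)=H(u_q)+a(q)\cdot(u-u_q)$. By convexity,
$$0\le H(u_{\tilde q})-P_q(\tilde q)\le|a(q)-a(\tilde q)|\,|u_q-u_{\tilde q}|\le C|q-\tilde q|^{r+\delta}.$$
Together with the hypothesis on $a$, this verifies the compatibility conditions of Whitney's extension theorem in the class $C^{r,\delta}$ [16, Chapter VI, Theorem 4]. There is therefore a function $S_0\in C^{r,\delta}$ whose Taylor polynomial of order $r$ at each $q\in\Gamma$ is $P_q$. Since $P_q\le H$, expanding at a nearest point of $\Gamma$ gives $S_0\le H+C\operatorname{dist}(\cdot,\Gamma)^{r+\delta}$.

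Let $\Delta$ be a regularized distance to $\Gamma$ [16, Chapter VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,\Gamma)$ and smooth off $\Gamma$, with $|\partial^\beta\Delta|\le C_\beta\Delta^{1-|\beta|}$. Thus $\Delta^{r+\delta}$ is $C^r$ and has zero gradient on $\Gamma$. Take $S=S_0-C'\Delta^{r+\delta}$ with $C'$ large. ∎

**Proposition A.2.** *Let $n_y>n_x$, $r\ge2$ and $1\le j\le n_x$, and set $d=n_y-n_x+j$. There are $C^r$ surpluses, with all efficient goods in $Z^0$, which are*

*(a) $\theta$-twisted, for any given $0<\theta<\min\{j/d,\ 1/(r-1)\}$;*

*(b) $\theta$-twisted in sellers, for any given $0<\theta<\frac1d\min\{j,\ n_z/(r-1)\}$.*

*Proof.* Let $N\ge2^{d+1}$ be a large integer.

*Step 1: a projection which separates digits.* There is a $j\times d$ matrix $J$, with entries in $[-1,1]$, such that
$$|Jv|\ge c_0N^{1-d/j}\qquad\text{for all }v\in\mathbb Z^d\text{ with }0<|v|_\infty\le N,\tag{4}$$
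where $c_0>0$ depends only on $j$ and $d$. Indeed, if the entries are independent and uniform, then $|Jv|\le\tau$ has probability at most $(\tau/|v|_\infty)^j$. Since $d>j$, the sum of these probabilities is at most $C\tau^jN^{d-j}$. This is less than $1$ for $\tau=c_0N^{1-d/j}$ with $c_0$ small.

*Step 2: the goods.* For a sequence $\omega=(\omega_k)_{k\ge1}$ in $\{0,\dots,N-1\}^d$, put
$$u(\omega)=\sum_kN^{-k}\omega_k,\qquad z(\omega)=\sum_kL^{-k}\pi(\omega_k),$$
where $L$ and $\pi$ are chosen as follows.

- In case (a), $L=N$ and $\pi(v)=\big(\sum_{i=1}^d2^{i-1}(v_i\bmod2),\,0,\dots,0\big)$.
- In case (b), $L=4\lceil N^{d/n_z}\rceil$, and $\pi$ is any injection of $\{0,\dots,N-1\}^d$ into $\{0,\dots,L/4\}^{n_z}$.

In both cases $z(\omega)\in[0,1]^{n_z}$, and $u(\omega)$ ranges over all of $[0,1]^d$. If $\omega$ and $\tilde\omega$ first differ at index $k$, then
$$|u(\omega)-u(\tilde\omega)|+|z(\omega)-z(\tilde\omega)|\ge L^{-k}/2.\tag{5}$$
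To see this, suppose first that $\pi(\omega_k)\ne\pi(\tilde\omega_k)$. The later terms change each coordinate of $z$ by at most $L^{-k}/2$, so (5) holds. Otherwise we are in case (a), and some coordinates of $\omega_k$ and $\tilde\omega_k$ differ by at least $2$. Then $|u(\omega)-u(\tilde\omega)|\ge N^{-k}$.

*Step 3: the marginal surplus.* Let $C_1$ be a large constant depending only on $j$ and $d$, and set
$$Q=\max\{2L^{r-1},\ C_1N^{d/j}\},\qquad a(\omega)=\sum_kQ^{-k}\omega_k.$$
Since $Q\ge N$, both $\sum_kN^{-k}\delta_k$ and $\sum_kQ^{-k}\delta_k$ are non-decreasing in the lexicographic order on sequences of digits $\delta_k\in\{0,\dots,N-1\}$. The pairs of these values thus form a bounded monotone set, which lies in the subdifferential of a convex function $\Phi:\mathbb R\to\mathbb R$. With $H(u)=\sum_i\Phi(u_i)$, we obtain $a(\omega)\in\partial H(u(\omega))$.

If $\omega$ and $\tilde\omega$ first differ at $k$, then $|a(\omega)-a(\tilde\omega)|\le C_NQ^{-k}$. Moreover, (4) and the choice of $C_1$ give
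$$|Ja(\omega)-Ja(\tilde\omega)|\ge Q^{-k}\Big(c_0N^{1-d/j}-\frac{CN}{Q-1}\Big)\ge c_NQ^{-k}.\tag{6}$$
By (5), $a$ is a well defined function on the compact set $\Gamma=\{(u(\omega),z(\omega))\}$. Since $Q>L^{r-1}$, it satisfies the hypothesis of Lemma A.1 for some $\delta\in(0,1)$. Let $S$ be the resulting function.

*Step 4: the surplus.* Split $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\mathbb R^{n_x-j}$, $x''\in\mathbb R^j$ and $y''\in\mathbb R^d$. Translating and dilating $X$, $Y$ and $Z$ separately does not affect Definition 4.1. We may therefore assume that $[0,1]^{n_z}\subset Z^0$, and that $y''+J^Tx''\in[0,1]^d$ throughout $X\times Y$. Define
$$s(x,y,z)=x'\cdot y'+S(y''+J^Tx'',z).$$
The efficient goods for $(x,y)$ are the points $z(\omega)$ with $u(\omega)=y''+J^Tx''$. At such a good, $D_xs=(y',Ja(\omega))$.

Fix $x$, and consider two elements of $K_x$ with sequences $\omega$ and $\tilde\omega$. If the sequences agree, then $y''=\tilde y''$ and $z=\tilde z$. If they first differ at $k$, then $|y''-\tilde y''|\le C_NN^{-k}$ and $|z-\tilde z|\le C_NL^{-k}$.

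Comparing with (6), we see that $s$ is $\theta_N$-twisted in sellers, where $\theta_N=\log N/\log Q\le1$. In case (a), it is $\theta_N$-twisted. As $N\to\infty$, the exponent $\theta_N$ tends to the stated bound in each case. Smaller exponents follow because $D_xs$ is bounded. ∎

Case (a) with $j=n_x$ proves assertion 1 of Theorem 4.2.

For Theorem 4.3, put $d_1=n_y-n_x+1$ and note that $1/d_1\le n_x/n_y$. If $r>n_z$, then
$$\theta^*_Y=\max\Big\{\theta^*,\ \frac{n_z}{d_1(r-1)}\Big\},$$
and the second value is approached by case (b) with $j=1$. If $n_x=1$ and $r\le n_z$, then $\theta^*_Y=1/n_y$, which is again approached by case (b) with $j=1$.

### A.3 Flatness of the marginal surplus

The next lemma is a version of Morse's lemma with parameters [11, 12]. We include a proof of the form we need. Each little-$o$ estimate below is uniform as the distance between the two points tends to zero.

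**Lemma A.3.** *Let $\Omega\subset\mathbb R^n\times\mathbb R^m$ be open, let $f(w,t)$ be a $C^k$ map on $\Omega$ with $k\ge1$, and let $A\subset\Omega$ be a $\sigma$-compact set on which $D_tf=0$. Then $A$ is a countable union of compact sets, on each of which any two points $(w,t),(\tilde w,\tilde t)$ satisfy*
$$|f(\tilde w,\tilde t)-f(\tilde w,t)|=o\big(|w-\tilde w|+|t-\tilde t|^k\big).\tag{7}$$

*Proof.* We first prove the following claim for all $l,m\ge0$. Every $\sigma$-compact $A\subset\Omega$ is a countable union of compact sets $A_i$ with two properties.

- The set $A_i$ lies in the image of a $C^1$ map $\psi_i(w,v)=(w,\tau_i(w,v))\in\Omega$. This map is defined on a product of balls and has bounded derivative, and the coordinates of $v$ are among those of $\tau_i(w,v)$.
- Every $g\in C^l(\Omega)$ which vanishes on $A$ satisfies $g(\psi_i(w,v))=o(|v-v_0|^l)$, uniformly for $\psi_i(w,v_0)\in A_i$.

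We use induction on $l+m$. The case $m=0$ is trivial. For $l=0$, take identity maps and use uniform continuity.

Otherwise, let $A'$ be the relatively closed subset of $A$ on which $D_tg=0$ for every such $g$. Apply the case $(l-1,m)$ to $A'$. It gives $D_tg(\psi_i(w,v))=o(|v-v_0|^{l-1})$. Integration along the segment from $v_0$ to $v$ proves the claim on $A'$.

Near a point of $A\setminus A'$, the implicit function theorem places $A$ in a $C^l$ graph, on which one coordinate of $t$ is a function of $w$ and the other coordinates. Pull $A$ back to the domain of this graph, apply the case $(l,m-1)$, and compose the maps. Countably many such neighbourhoods cover $A\setminus A'$, so the claim follows.

Now apply the claim, with $l=k-1$, to the entries of $D_tf$. Let $(w,t)=\psi_i(w,v)$ and $(\tilde w,\tilde t)=\psi_i(\tilde w,\tilde v)$ lie in $A_i$, and set $\hat t=\tau_i(\tilde w,v)$. Integration from $\tilde v$ to $v$ gives
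$$|f(\tilde w,\tilde t)-f(\tilde w,\hat t)|=o(|v-\tilde v|^k)=o(|t-\tilde t|^k).$$
Also $|\hat t-t|\le C|w-\tilde w|$, and $D_tf$ is uniformly small near $A_i$. Hence $|f(\tilde w,\hat t)-f(\tilde w,t)|=o(|w-\tilde w|)$. Adding the two estimates gives (7). ∎

For the rest of this subsection and the next, let $s\in C^r$ satisfy (TzSS), with $r\ge2$, and write $k=r-1$.

The function $\bar s$ is locally semiconvex. By Alexandrov's theorem [18, Theorem 14.25], there is a Borel set $E$ of full measure in $X^0\times Y^0$ at whose points $\bar s$ has a second order expansion, and $D\bar s|_E$ has the corresponding first order expansion.

At $w\in E$, every efficient good satisfies $D_xs=D_x\bar s(w)$. The efficient good $z(w)$ is therefore unique. By compactness, $z(\cdot)$ is continuous on $E$.

**Lemma A.4.** *There are a closed ball $O\subset X^0\times Y^0$, an open set $\Omega\subset\mathbb R^{n_x+n_y}\times\mathbb R^m$ with $m\le n_z$, a compact set $A\subset\Omega$ projecting onto $O$, and a $C^1$ map $\zeta:\Omega\to Z$, with the following properties.*

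1. *The good $\zeta(w,t)$ is efficient for $w$ whenever $(w,t)\in A$, and $|\zeta(w,t)-\zeta(w,\tilde t)|\ge|t-\tilde t|$.*
2. *The map $f(w,t)=D_xs(w,\zeta(w,t))$ is $C^k$, and $D_tf=0$ on $A$.*
3. *Estimate (7) holds on $A$.*

*Proof.* Either $z(w)\in Z^0$ for some $w\in E$, or $z(E)\subset\partial Z$. After restricting $w$ to an open set, we may thus assume that $z(w)=h(\xi(w))$ for $w\in E$, where $h$ smoothly parametrizes an open part of $Z^0$ or of $\partial Z$. We take $h$ to be the identity in the first case, and a graph over a tangent plane in the second. In both cases, $h$ does not decrease distances.

Write $\hat s(w,\xi)=s(w,h(\xi))$. Choose $w_0\in E$ at which the rank of $D^2_{\xi\xi}\hat s(w,\xi(w))$ is largest. After a rotation, split $\xi=(\xi',t)$ so that $D^2_{\xi'\xi'}\hat s$ is an invertible block of this size at $(w_0,\xi(w_0))$. Near that point, the solutions of $D_{\xi'}\hat s=0$ form a $C^{r-1}$ graph $\xi'=\tau(w,t)$. Set
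$$\zeta(w,t)=h(\tau(w,t),t),\qquad\sigma(w,t)=s(w,\zeta(w,t)).$$
Then $D\sigma=(D_w\hat s,D_t\hat s)$, evaluated on the graph. Hence $\sigma$ is $C^r$, and $f=D_x\sigma$ is $C^k$.

For $w\in E$ near $w_0$, the first order condition gives $z(w)=\zeta(w,t(w))$, where $t(w)$ is the $t$ component of $\xi(w)$. At $(w,t(w))$, the matrix $D^2_{tt}\sigma$ is the Schur complement of the invertible block. It vanishes, because the rank was maximal.

The non-negative function $\bar s-\sigma$ vanishes at $(w,t(w))$, so its Hessian there is positive semidefinite. Its $tt$ block is zero, and therefore so is its $wt$ block. Thus $D_tf(w,t(w))=0$.

Let $O$ be a small closed ball about $w_0$, and let $A$ be the closure of $\{(w,t(w)):w\in E\cap O\}$. Properties 1 and 2 follow by continuity. Finally, decompose $A$ by Lemma A.3. By Baire's theorem, the projection of one of the compact pieces contains a closed ball. Replace $O$ by this ball, and $A$ by the part of that piece lying over it. ∎

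### A.4 Proof of the upper bounds: assertion 2 of Theorems 4.2 and 4.3

Suppose that $s$ is $\theta$-twisted in sellers, as it is under the hypotheses of either assertion. For fixed $x$, the set $Y$ is then the image of a subset of $\mathbb R^{n_x}$ under a $\theta$-Hölder map. Comparing Hausdorff dimensions gives
$$\theta\le n_x/n_y.\tag{8}$$

*Proof for Theorem 4.2.* Suppose that $s$ is $\theta$-twisted with $\theta k\ge1$. For two points $(w,t),(w,\tilde t)\in A$, Lemma A.4 and (2) give
$$|t-\tilde t|\le C|f(w,t)-f(w,\tilde t)|^\theta=o(|t-\tilde t|^{\theta k}).$$
Two such points must therefore coincide if they are close enough.

Cover $A$ by finitely many compact subsets of small diameter. Each is a compact graph over its projection, and hence the graph of a continuous function. One of the projections has non-empty interior. Composing with $\zeta$ gives a continuous choice of efficient good on an open set, contrary to Lemma 2.3. So $\theta<1/k$. ∎

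*Proof for Theorem 4.3.* If $n_x=1$ and $r\le n_z$, then (8) is the required bound. We may therefore assume that $k\ge n_z$ and $\lambda:=\theta k>1$. It remains to prove
$$n_y-n_x+1\le n_z/\lambda.\tag{9}$$
For $w\in E\cap O$, there is a unique $t(w)$ with $(w,t(w))\in A$. It is continuous on $E\cap O$, and $f(w,t(w))=D_x\bar s(w)$.

*Step 1: for almost every $w\in O$,*
$$D^2_{xy}\bar s(w)=D_yf(w,t(w)).\tag{10}$$
Suppose that the $i$-th columns of these matrices differ at $w\in E\cap O$. Compare the first order expansions of $D_x\bar s$ and of $f(\cdot,t(w))$. They show that, for some integer $q\ge1$,
$$|f(\tilde w,t(\tilde w))-f(\tilde w,t(w))|\ge|w-\tilde w|/q$$
whenever $\tilde w\in E\cap O$ differs from $w$ only in the coordinate $y_i$, and by at most $1/q$.

Fix a line in the direction $y_i$, and let $H_q$ be the set of points on it with this property. Divide $H_q$ into finitely many parts on which $(w,t(w))$ has small diameter. On each part, (7) gives $|w-\tilde w|\le|t(w)-t(\tilde w)|^k$, and then
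$$|w-\tilde w|=o\big(|t(w)-t(\tilde w)|^k\big)\quad\text{as }|t(w)-t(\tilde w)|\to0.$$
The values of $t$ can be covered by $O(\rho^{-n_z})$ sets of diameter $\rho$. Each part is therefore covered by $O(\rho^{-n_z})$ intervals of length $o(\rho^k)$. As $k\ge n_z$, it has length zero. Taking the union over $q$ and $i$ and applying Fubini's theorem proves (10).

*Step 2: a large level set.* Choose $w_0=(x_0,y_0)\in E$ in the interior of $O$ at which the rank $\ell$ of $D_yf(w,t(w))$ is largest. Select $\ell$ components $f'$ of $f$, and $\ell$ coordinates $y'$ of $y=(y',y'')$, so that $D_{y'}f'$ is invertible near $(w_0,t(w_0))$. The rank is then exactly $\ell$ at all $w\in E$ near $w_0$.

Fix $x$ near $x_0$ such that $(x,y)\in E$ and (10) holds for almost every $y$ near $y_0$. On this set of $y$, the map
$$y\mapsto\big(f'(x,y,t(x,y)),\,y''\big)$$
is approximately differentiable, and its derivative is invertible by (10). Its restriction to some compact set of positive measure is Lipschitz, and the image has positive measure by the area formula [6, 3.1.8 and 3.2.5].

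By Fubini's theorem, there is a value $p'$ such that the solutions $y$ of $f'(x,y,t(x,y))=p'$ have $y''$ components covering a set of positive measure in $\mathbb R^{n_y-\ell}$. If $\ell=n_x$, then infinitely many sellers give the same value of $D_xs$, contrary to (TzSS). Hence $\ell\le n_x-1$.

*Step 3: flatness on the level set.* For this $x$, the level set $\{f'=p'\}$ is locally a $C^k$ graph over the variables $(y'',t)$. Let $\hat f(y'',t)$ be the restriction of $f$ to it.

At the points found in Step 2, we have $D_tf=0$, so $D_{(y,t)}f$ has rank $\ell$. Its kernel is then the tangent space to the level set, and $D\hat f=0$ there. Let $\hat A$ be the $\sigma$-compact set of those $(y'',t)$ which correspond to points of $A$ and satisfy $D\hat f=0$. By Step 2, its projection onto the $y''$ variables has positive measure.

Apply Lemma A.3 to $\hat f$ and $\hat A$, with no parameter $w$. Since $s$ is $\theta$-twisted in sellers, nearby points of each piece satisfy
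$$|y''-\tilde y''|\le C\big(|y''-\tilde y''|+|t-\tilde t|\big)^\lambda.$$
As $\lambda>1$, we can subdivide the pieces and absorb the first term on the right. This gives $|y''-\tilde y''|\le C'|t-\tilde t|^\lambda$ on each of countably many sets covering $\hat A$.

The projection of $\hat A$ thus has Hausdorff dimension at most $n_z/\lambda$. Therefore $n_y-\ell\le n_z/\lambda$, and $\ell\le n_x-1$ gives (9). ∎

### A.5 Proof of the estimates for nearly stable matchings: Proposition 5.1

Extend $s$ to a compactly supported $C^2$ function, and choose $\Lambda$ so that $s+\Lambda|x|^2$ is convex in $x$. Take continuous payoffs $U,V$ for a stable matching $\gamma^*$. We may assume that $U(x)=\max_{Y\times Z}[s(x,y,z)-V(y)]$, and use this formula on all of $\mathbb R^{n_x}$.

Then $\phi=U+\Lambda|x|^2$ is convex, and $DU(x)=D_xs(x,y,z)$ for $\gamma^*$ almost every triple. Put
$$\delta_h(x)=\sum_i\big[\phi(x+he_i)+\phi(x-he_i)-2\phi(x)\big].$$
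Each term is non-negative. Integrating along coordinate lines over a cube containing $X$, and using that $\phi$ is locally Lipschitz, we obtain
$$\int\delta_h\,d\mu\le Ch^2\qquad(0<h\le1).\tag{11}$$

*Assertion 1.* Let $g(x,y)=U(x)+V(y)-\bar s(x,y)\ge0$, so that $\int g\,d\gamma\le\epsilon(\gamma)$. Let $p=D_xs(x,y,\bar z)$, where $\bar z$ is efficient for $(x,y)$. Wherever $U$ is differentiable, convexity gives
$$\phi(x+v)\ge\phi(x)-g+(p+2\Lambda x)\cdot v,\qquad\phi(x-v)\ge\phi(x)-(DU(x)+2\Lambda x)\cdot v.$$
Adding these with $v=\pm he_i$ yields $h\,|p-DU(x)|_\infty\le\delta_h(x)+g(x,y)$.

For $\mu$ almost every $x$, the point $(F_Y(x),F_Z(x))$ lies in $K_x$ and has marginal surplus $DU(x)$. The twist inequality and (11) therefore give
$$\int|y-F_Y(x)|^{1/\theta}\,d\gamma\le C\big(h+\epsilon(\gamma)/h\big).$$
If $0<\epsilon(\gamma)\le1$, take $h=\sqrt{\epsilon(\gamma)}$ and apply Jensen's inequality. If $\epsilon(\gamma)=0$, let $h\to0$. The case $\epsilon(\gamma)>1$ is trivial.

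*Assertion 2.* Divide the cube into subcubes of side $h$. Draw $(x,y,z)$ from $\gamma^*$, and then draw $\tilde x$ uniformly from the subcube containing $x$. Let $\gamma_h$ be the law of $(\tilde x,y,z)$, which is again a matching of $\mu$ and $\nu$. Its deficit satisfies
$$\epsilon(\gamma_h)=\mathbb E\big[U(\tilde x)-U(x)-s(\tilde x,y,z)+s(x,y,z)\big]\le\mathbb E\big[\phi(\tilde x)-\phi(x)-D\phi(x)\cdot(\tilde x-x)\big].$$
The last integrand is a non-negative convex function of $\tilde x-x$, and this vector lies in the convex hull of the points $\pm n_xhe_i$. The integrand is therefore at most $\delta_{n_xh}(x)$, and (11) gives $\epsilon(\gamma_h)\le Ch^2$.

Finally, the conditional law of $y$ given $\tilde x$ is at most $Ch^{-n_x}\nu$. For small $c>0$, it gives mass at most $1/2$ to every ball of radius $2ch^{n_x/n_y}$. Hence $\int|y-F(x)|\,d\gamma_h\ge ch^{n_x/n_y}$ for every Borel map $F$. ∎

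## References

[1] G. Carlier, V. Duval, G. Peyré and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.* 49, 2017.

[2] G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. Partial Differential Equations* 62, 2023.

[3] P.-A. Chiappori, R. McCann and L. Nesheim. Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness. *Econom. Theory* 42, 2010.

[4] P.-A. Chiappori, R. McCann and B. Pass. Multidimensional matching. arXiv:1604.05771.

[5] A. Dupuy, A. Galichon and L. Zhao. Migration in China: to work or to wed? Working paper.

[6] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[7] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

[8] R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.* 14, 1979.

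[9] W. Li and R. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.* 41, 2021.

[10] R. McCann and B. Pass. Optimal transportation between unequal dimensions. *Arch. Ration. Mech. Anal.* 238, 2020.

[11] C. G. Moreira. Hausdorff measures and the Morse–Sard theorem. *Publ. Mat.* 45, 2001.

[12] A. P. Morse. The behavior of a function on its critical set. *Ann. of Math.* 40, 1939.

[13] B. Pass. Interpolating between matching and hedonic pricing models. arXiv:1701.04431.

[14] B. Pass. Regularity of optimal transportation between spaces with different dimensions. arXiv:1008.1544.

[15] J.-P. Rolin, P. Speissegger and A. J. Wilkie. Quasianalytic Denjoy–Carleman classes and o-minimality. *J. Amer. Math. Soc.* 16, 2003.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

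[18] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[19] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
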